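# Ranking Experiments under Sequential Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu (2026a) show that, when sampling is sequential, large-budget dominance and small-cost dominance of experiments are both generically equivalent to having larger Kullback–Leibler (KL) divergences. Their argument rests on a theorem that reproduces any stopping policy for one experiment exactly from another, at the KL conversion rate and with a uniform square-root remainder. We give short, self-contained proofs of both theorems at full strength. A single sequential test with random thresholds reproduces any target with relative error at most one half. Choosing the target of the test at random removes this error. One pathwise inequality then bounds the sample size.

## 1 Introduction

The order of Blackwell (1953) leaves many pairs of experiments unranked, and one response has been to compare experiments that can be sampled many times. Li and Liu (2026a), henceforth LL, make this comparison for a decision maker who chooses when to stop. Write $I_{ij}(E)$ for the KL divergence of state $i$ from state $j$ under experiment $E$. LL prove that, barring ties, three conditions are equivalent:

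- $F$ is at least as valuable as $G$ in all decision problems once the expected-sample budget is large;
- $F$ is at least as valuable as $G$ in each problem once observations are cheap;
- $I_{ij}(F)>I_{ij}(G)$ for all $i\ne j$.

The difficulty is that one budget threshold must serve all decision problems. LL overcome it by simulation. Whatever signal is obtained by sampling $G$ until a stopping time $T$ can also be obtained, with exactly the same distribution in every state, by sampling $F$ until a stopping time $N$ such that
$$
\mathbb E_i^F N\le \rho_i\,\mathbb E_i^G T+A_{F,G}\sqrt{\mathbb E_i^G T},
\qquad \rho_i=\max_{j\ne i}\frac{I_{ij}(G)}{I_{ij}(F)}.
$$

This paper gives a simpler proof of this reproduction theorem and of the ranking theorem. The proof has three ingredients.

The first is a *race*. Before sampling, we draw one candidate signal for each state from the target's distribution in that state. We sample until some state leads every rival by a fixed margin more than the evidence its own candidate carries, and we release that candidate. Ville's inequality shows that every event then has between one half and three halves of its target probability.

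The second is a *correction*. If the race aimed at $H$ delivers $\widehat H$, the bound just stated makes $2H-\widehat H$ an experiment, and $H$ is the average of $\widehat H$ and $2H-\widehat H$. So we toss a fair coin. On heads we run the race. On tails we replace the target by $2H-\widehat H$ and toss again. All tosses precede the first observation, and exactly one race is run.

The third is to *charge the sample to the released signal*. Whichever state wins, the duration of the race is bounded in terms of the evidence carried by its output. The output has exactly the target distribution, so taking one expectation gives the sharp rate $\rho_i$.

In comparison, LL propose one state and one signal at a time, accept or abandon the proposal, and restart until one is accepted. To obtain the right distribution, they solve a linear system for every signal value and prove that its solution is positive, bounded, and measurable. To obtain the right cost, they estimate wrong proposals, abandoned correct proposals, and accepted correct proposals separately. These estimates use a multivariate passage-time lemma, a time-weighted change of measure, Wald's second-moment identity, and a bound on the last increment. None of these steps occurs here. Our only fluctuation estimate is Kingman's bound on the maximum of a random walk, which we prove in a few lines.

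The remaining implications of the ranking theorem follow from the same construction and one inequality of Wald. As a by-product, the ranking theorem holds without LL's second-moment assumption (Remark 1).

### 1.1 Related literature

Both theorems are due to LL, whose proof is the only earlier one we know. We keep several of their ideas:

- thresholds equal to a signal's log-likelihood ratio plus a margin, with the resulting bound on wrongful releases;
- the evidence requirement $b_i$ of Section 5.2;
- the passage to the full record of a policy, and the treatment of stopping at time zero;
- the cycle of implications in the ranking theorem, whose necessity part adapts Chernoff (1959).

Our contribution is the race with one candidate per state, its combination with the correction, and the pathwise cost bound.

The tools are classical. With fixed thresholds, the race is the multihypothesis test of Armitage (1950); see also Lorden (1977) and Dragalin, Tartakovsky, and Veeravalli (1999). The correction writes a target as a geometric mixture of approximations to successive residuals. Keane and O'Brien (1994) use this device to construct Bernoulli factories; Koskela, Łatuszyński, and Spanò (2023, Section 2) give an exposition. Here the approximation error is relative, which keeps the likelihood ratios of the residuals under control and makes the correction cost only a bounded number of observations on average. The bound of Kingman (1962) comes from the recursion of Lindley (1952). LL use that recursion in their online appendix for a different result, on unique bottlenecks.

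Large samples of fixed size lead to other rankings (Moscarini and Smith, 2002; Mu, Pomatto, Strack, and Tamuz, 2021). In work subsequent to LL, Peng and Cheng (2026) study second-order sample sizes for identifying the state from a menu of experiments, and Li and Liu (2026b) rank misspecified learners who choose when to stop.

Section 2 illustrates the construction, and Section 3 fixes notation. Section 4 states the ranking theorem. Section 5 proves the reproduction theorem and deduces sufficiency. Section 6 closes with some remarks. The appendices contain two standard lemmas and the remaining implications.

## 2 A Motivating Example

There are two states, $0$ and $1$. Each observation is a label that names the true state with probability $3/4$. We want a report that is wrong with probability exactly $\varepsilon=0.1$ in each state.

For each state $k$, draw independently a candidate report $Y_k$ that equals $k$ with probability $1-\varepsilon$. If $Y_k=k$, state $k$ needs a lead of $m$ labels to win, where $m$ is the least integer with $3^m\ge 2(1-\varepsilon)/\varepsilon$. If $Y_k\ne k$, it needs a lead of one label. We release the winner's candidate. Going through the four possible pairs of candidates gives the error probability
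$$
\widehat\varepsilon=\frac{(1-\varepsilon)^2}{1+3^m}+\varepsilon(1-\varepsilon)+\frac34\varepsilon^2\approx 12.64\%.
$$

This misses the target, so we use this race only half of the time. The other half must then err with probability $2\varepsilon-\widehat\varepsilon\approx7.36\%$, and we treat that as a new target. Table 1 shows the first rounds.

**Table 1: Successive corrections**

| Round | Probability of use | Error aimed at | Lead $m$ | Error delivered |
|---|---|---|---|---|
| 0 | 1/2 | 10.00% | 3 | 12.64% |
| 1 | 1/4 | 7.36% | 3 | 10.29% |
| 2 | 1/8 | 4.43% | 4 | 5.49% |
| 3 | 1/16 | 3.36% | 4 | 4.47% |

None of these races hits its own target. Yet the weighted sum of the delivered errors telescopes to exactly $10\%$, of which the four rounds shown contribute $9.86$ percentage points. Section 5 applies the same procedure to arbitrary experiments.

## 3 Model

We use the model and notation of LL.

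### 3.1 Environment

Let $\Theta$ be a finite set of $K\ge2$ states. An *experiment* is a family $E=(E_i)_{i\in\Theta}$ of probability distributions on a standard Borel space. We call it a *target* if these distributions are mutually absolutely continuous. We then fix densities, with respect to a common measure, that are everywhere positive and finite, and we compute all likelihood ratios from them. A *source* is a target that also satisfies the following condition.

**Assumption 1.** Whenever $i\ne j$, we have $E_i\ne E_j$ and $\int(\log(dE_i/dE_j))^2\,dE_i<\infty$.

In state $i$, the observations $X_1,X_2,\ldots$ are independent draws from $E_i$. We write $\mathbb P_i^E$ and $\mathbb E_i^E$ for probability and expectation, omitting the superscript when it is clear. Define
$$
I_{ij}(E):=\int\log\frac{dE_i}{dE_j}\,dE_i,
\qquad
S^E_{ij}(n):=\sum_{t=1}^n\log\frac{dE_i}{dE_j}(X_t).
$$
For a source and $i\ne j$, we have $0<I_{ij}(E)<\infty$.

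The decision maker also has a random seed $U$, independent of the state and the observations. Let $\mathcal F_n:=\sigma(U,X_1,\ldots,X_n)$. A *policy* $(T,Z)$ consists of an $(\mathcal F_n)$-stopping time $T\ge0$ with finite mean in every state and an $\mathcal F_T$-measurable signal $Z$ in a standard Borel space. The policy *generates* the experiment formed by the distributions of $Z$ in the $K$ states.

### 3.2 Large-budget and small-cost dominance

A decision problem $\mathcal D$ is given by a prior $\mu$ on $\Theta$, a finite set $\mathcal A$ of actions, and payoffs $u(a,i)$. The prior need not have full support. With suprema taken over policies $(T,a)$ whose signal is an action, the values under a budget $n$ and under a cost $c>0$ are
$$
V_n(E;\mathcal D):=\sup\Bigl\{\sum_i\mu_i\mathbb E_i^E u(a,i):\ \sum_i\mu_i\mathbb E_i^E T\le n\Bigr\},
$$
$$
W_c(E;\mathcal D):=\sup\sum_i\mu_i\mathbb E_i^E[u(a,i)-cT].
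$$

**Definition 1.** $F$ *large-budget dominates* $G$ if, for some finite $\bar n$, the inequality $V_n(F;\mathcal D)\ge V_n(G;\mathcal D)$ holds for all $n\ge\bar n$ and all $\mathcal D$.

**Definition 2.** $F$ *small-cost dominates* $G$ if, for each $\mathcal D$, the inequality $W_c(F;\mathcal D)\ge W_c(G;\mathcal D)$ holds for all sufficiently small $c>0$.

## 4 Ranking Experiments

**Theorem 1 (Ranking; LL).** *Suppose that the sources $F$ and $G$ satisfy $I_{ij}(F)\ne I_{ij}(G)$ for all $i\ne j$. Then these conditions are equivalent:*

*(i) $F$ large-budget dominates $G$;*

*(ii) $F$ small-cost dominates $G$;*

*(iii) $I_{ij}(F)>I_{ij}(G)$ for all $i\ne j$.*

We prove, for any two sources, that (iii) implies (i), that (i) implies (ii), and that (ii) implies $I_{ij}(F)\ge I_{ij}(G)$ for all $i\ne j$. The absence of ties then closes the cycle.

The last two implications have a common reason. Reducing an error probability to $\varepsilon$ in state $j$, while usually acting correctly in state $i$, takes about $\log(1/\varepsilon)/I_{ij}$ observations in state $i$. Hence a decision maker with cheap observations exceeds any fixed budget, and her loss reveals the divergences. Appendix B gives the proofs. The substantial implication is from (iii) to (i), to which we now turn.

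## 5 Exact Reproduction

### 5.1 The reproduction theorem

Recall that $\rho_i=\max_{j\ne i}I_{ij}(G)/I_{ij}(F)$.

**Theorem 2 (Exact reproduction; LL).** *Let $F$ be a source, and let $G$ meet the conditions for a source except that its distributions may coincide. For some finite $A_{F,G}$, the following holds. Given any policy $(T,Z)$ for $G$, some policy $(N,Y)$ for $F$ generates the same experiment and satisfies, in every state $i$,*
$$
\mathbb E_i^F N\le\rho_i\,\mathbb E_i^G T+A_{F,G}\sqrt{\mathbb E_i^G T}. \tag{1}
$$

To deduce that (iii) implies (i), note that (iii) gives $\rho:=\max_i\rho_i<1$. Take any decision problem and any policy for $G$ within budget $n$. Its reproduction earns the same expected payoff. By (1) and Jensen's inequality, the reproduction uses at most $\rho n+A_{F,G}\sqrt n$ observations on average under the prior. This is at most $n$ once $n\ge (A_{F,G}/(1-\rho))^2$, a threshold that does not involve the decision problem.

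### 5.2 How the race works

We now prove Theorem 2. For a target $H$ with densities $h_i$, define
$$
\ell_{ij}(z):=\Bigl[\log\frac{h_i(z)}{h_j(z)}\Bigr]^+,\qquad
b_i(z):=\max_{j\ne i}\frac{\ell_{ij}(z)}{I_{ij}(F)},\qquad
B_i:=\int b_i\,dH_i .
$$

**Proposition 1 (Reproducing a target).** *For each source $F$ there is a finite $C_F$ with the following property. Every target $H$ whose $B_i$ are all finite is generated by a policy $(N,Y)$ for $F$ such that*
$$
(1-\delta)\,\mathbb E_i^F N\le B_i+\frac{C_F}{\delta}\qquad\text{for all } i\in\Theta\text{ and all }\delta\in(0,1). \tag{2}
$$

Steps 1–3 prove the proposition, and Step 4 deduces the theorem. We use two classical inequalities, both proved in Appendix A:

- *Ville's inequality.* In state $i$, the probability that $S_{ki}$ ever reaches $x>0$ is at most $e^{-x}$.
- *Kingman's bound.* Let $0<\delta\le1$. If a random walk starts at zero and its increments have variance $\sigma^2$ and mean at most $-\delta$, its expected supremum is at most $(\sigma^2+1)/(2\delta)$.

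In Steps 1–3, we write $S_{ij}:=S^F_{ij}$ and fix the margin $\lambda:=\log(2(K-1))>0$.

**Step 1: Run a race.** Before sampling, draw independent candidates $Y_k\sim H_k$, one for each $k\in\Theta$. Say that $k$ *qualifies* at time $n$ if
$$
S_{kj}(n)\ge \ell_{kj}(Y_k)+\lambda\qquad\text{for all } j\ne k.
$$
The *race for $H$* stops at the first time $N$ at which some state $\kappa$ qualifies, and it releases $Y:=Y_\kappa$.

Since $\lambda>0$ and $S_{kj}=-S_{jk}$, we have $N\ge1$ and the winner $\kappa$ is unique. By the strong law of large numbers, the true state eventually qualifies, so $N$ is almost surely finite.

Let $\widehat H_i$ be the distribution of $Y$ in state $i$. We claim that
$$
|\widehat H_i(\Gamma)-H_i(\Gamma)|\le\tfrac12H_i(\Gamma)\qquad\text{for every measurable set }\Gamma. \tag{3}
$$
Indeed, $Y_i$ has distribution $H_i$, and $Y=Y_i$ when $\kappa=i$. Therefore
$$
\widehat H_i(\Gamma)-H_i(\Gamma)=\sum_{k\ne i}\Bigl[\mathbb P_i(\kappa=k,\ Y_k\in\Gamma)-\mathbb P_i(\kappa=k,\ Y_i\in\Gamma)\Bigr].
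$$
A state $k\ne i$ can win only if $S_{ki}$ reaches $\ell_{ki}(Y_k)+\lambda$. The candidates are independent of the observations, so Ville's inequality gives
$$
\mathbb P_i\bigl(\kappa=k\mid (Y_j)_{j\in\Theta}\bigr)\le e^{-\lambda}\min\Bigl\{\frac{h_i(Y_k)}{h_k(Y_k)},\,1\Bigr\}.
$$
The first entry of the minimum bounds the first probability in the bracket by $e^{-\lambda}\int_\Gamma (h_i/h_k)\,dH_k=e^{-\lambda}H_i(\Gamma)$. The second entry bounds the second probability by $e^{-\lambda}H_i(\Gamma)$ as well. Thus each of the $K-1$ brackets has absolute value at most $e^{-\lambda}H_i(\Gamma)$, which proves (3).

**Step 2: Randomize the target.** Set $H^0:=H$. Given a target $H^r$, let $\widehat H^r$ be the experiment delivered by its race, and set
$$
H^{r+1}:=2H^r-\widehat H^r .
$$
Each $H_i^{r+1}$ has total mass one, and (3) gives $\frac12H_i^r\le H_i^{r+1}\le\frac32H_i^r$. So $H^{r+1}$ is again a target, and its densities can be chosen with $\frac12h_i^r\le h_i^{r+1}\le\frac32h_i^r$ everywhere. Each likelihood ratio therefore grows by a factor of at most $3$ per round, and the functions $\ell_{ij}^r$ associated with $H^r$ satisfy
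$$
\ell^r_{ij}\le \ell_{ij}+r\log3. \tag{4}
$$

Our procedure draws an integer $J\ge0$ with $\mathbb P(J=r)=2^{-r-1}$ and runs the race for $H^J$. From now on, $N$, $\kappa$, and $Y$ are the duration, winner, and output of this race. In state $i$, the distribution of $Y$ is
$$
\sum_{r\ge0}2^{-r-1}\widehat H_i^r=\sum_{r\ge0}\bigl(2^{-r}H_i^r-2^{-r-1}H_i^{r+1}\bigr)=H_i .
$$
The reproduction is therefore exact.

**Step 3: Charge the sample to the released signal.** Fix the true state $i$. On almost every path, there are a state $j\ne i$ and a time $n\ge N-1$ such that
$$
S_{ij}(n)\le\ell_{ij}(Y)+\lambda+J\log3. \tag{5}
$$
If $\kappa=i$, this follows from (4), because $Y=Y_i$ and state $i$ did not qualify at time $N-1$. If $\kappa\ne i$, take $j=\kappa$ and $n=N$, for which the left side is negative.

For $\delta\in(0,1)$, let
$$
M:=\max_{j\ne i}\ \sup_{n\ge0}\Bigl\{(1-\delta)n-\frac{S_{ij}(n)}{I_{ij}(F)}\Bigr\}.
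$$
Dividing (5) by $I_{ij}(F)$ and using the definition of $M$, we obtain
$$
(1-\delta)(N-1)\le b_i(Y)+\frac{\lambda+J\log3}{\min_{j\ne i}I_{ij}(F)}+M .
$$

Now take expectations. By Step 2, $\mathbb E_i b_i(Y)=B_i$ and $\mathbb E_i J=1$. Each of the $K-1$ walks in the definition of $M$ has drift $-\delta$ and an increment variance that depends only on $F$. Bounding the maximum over $j$ by the sum, Kingman's bound shows that $\delta\,\mathbb E_iM$ is at most a constant depending only on $F$. This gives (2). In particular, $N$ has finite mean in every state, so $(N,Y)$ is a policy. Proposition 1 is proved. ∎

**Step 4: Reproduce the record of a policy.** Let $(T,Z)$ be a policy for $G$, and write $t_i:=\mathbb E_i^GT$. Let $H$ be the experiment generated by its record $R:=(T,X_1,\ldots,X_T,Z)$. By Lemma A.1(a), $H$ is a target with $\ell_{ij}(R)=[S^G_{ij}(T)]^+$. Hence
$$
b_i(R)\le(\rho_i+\delta)T+M',
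\qquad
M':=\max_{j\ne i}\ \sup_{n\ge0}\Bigl\{\frac{S^G_{ij}(n)}{I_{ij}(F)}-(\rho_i+\delta)n\Bigr\}\ge0 .
$$
By the definition of $\rho_i$, each walk in $M'$ has drift at most $-\delta$ in state $i$. Kingman's bound shows that $\delta\,\mathbb E_i^GM'$ is at most a constant depending only on $F$ and $G$.

Generate $H$ by Proposition 1 and release only the last coordinate of the record. This reproduces the distribution of $Z$ in every state. For a constant $C$ depending only on $F$ and $G$, we have
$$
(1-\delta)\,\mathbb E_i^FN\le(\rho_i+\delta)\,t_i+\frac C\delta\qquad\text{for all } i\text{ and all }\delta\in(0,1). \tag{6}
$$

The policy does not depend on $\delta$, so we may choose $\delta$ separately in each state. If $T\ge1$ almost surely, take $\delta=1/(2\sqrt{t_i})\le1/2$. Then
$$
\mathbb E_i^FN\le\rho_it_i+2\delta(1+\rho_i)t_i+\frac{2C}{\delta}=\rho_it_i+(1+\rho_i+4C)\sqrt{t_i}.
$$
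This is (1) with $A_{F,G}:=1+\max_i\rho_i+4C$.

In general, the event $\{T\ge1\}$ depends only on the seed, so its probability $\alpha$ is the same in all states. On its complement, the signal needs no observations, and we copy it. If $\alpha>0$, conditioning the seed on $\{T\ge1\}$ gives a policy with mean duration $t_i/\alpha$, which we reproduce as above. The overall expected sample size is at most
$$
\alpha\Bigl(\rho_i\frac{t_i}{\alpha}+A_{F,G}\sqrt{\frac{t_i}{\alpha}}\Bigr)\le\rho_it_i+A_{F,G}\sqrt{t_i}.
$$
Theorem 2 is proved. ∎

*Remark 1.* Second moments entered only through Kingman's bound. Theorem 1 remains true if the second-moment condition in Assumption 1 is weakened to $I_{ij}(E)<\infty$. Appendix C gives the truncation argument.

## 6 Concluding Remarks

The proof separates accuracy from efficiency. The race needs only to be accurate within a factor, because the correction removes its error before any observation is taken. Efficiency follows from the stopping rule and the known distribution of the output, so the distributions delivered by the individual races need no estimate beyond (3).

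LL also show that neither the rate $\rho_i$ nor the order of the remainder in (1) can be improved in general, and they use Theorem 2 to compute the cost of producing information at scale. Since that application uses only the statement of Theorem 2, it can rest on the present proof. We have not revisited their refinement for unique bottlenecks, which relies on the details of their construction.

# Appendix

## A Preliminaries

Both lemmas are standard (Ville, 1939; Wald, 1947; Kingman, 1962). We also use Wald's identity: if a random walk starts at zero and has integrable increments of mean $d$, its expected value at a stopping time $T$ of finite mean is $d\,\mathbb ET$.

**Lemma A.1 (Change of measure).** *Let the distributions of the sampled experiment $E$ be mutually absolutely continuous, and let $i\ne j$.*

*(a) The distributions in states $i$ and $j$ of the record $(T,X_1,\ldots,X_T,Z)$ of a policy are mutually absolutely continuous, and their log-likelihood ratio is $S^E_{ij}(T)$.*

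*(b) For $x>0$, we have $\mathbb P_j(S^E_{ij}(n)\ge x\text{ for some }n)\le e^{-x}$.*

*(c) Suppose $I_{ij}(E)<\infty$. For every policy and every event $\Gamma\in\mathcal F_T$ with $\mathbb P_i(\Gamma)>0$,*
$$
I_{ij}(E)\,\mathbb E_iT\ge\mathbb P_i(\Gamma)\log\frac1{\mathbb P_j(\Gamma)}-\log2. \tag{A.1}
$$

*Proof.* On $\mathcal F_n$, the density of $\mathbb P_j$ with respect to $\mathbb P_i$ is $e^{-S^E_{ij}(n)}$. For a stopping time $\tau$ and an $\mathcal F_\tau$-measurable $g\ge0$, summing over the events $\{\tau=n\}$ gives
$$
\mathbb E_j[g\,\mathbf 1_{\{\tau<\infty\}}]=\mathbb E_i\bigl[g\,e^{-S^E_{ij}(\tau)}\mathbf 1_{\{\tau<\infty\}}\bigr].
$$

For (a), take $\tau=T$ and note that $S^E_{ij}(T)$ is a finite function of the record.

For (b), take $g=1$ and let $\tau$ be the first time at which $S^E_{ij}\ge x$.

For (c), the identity shows that $\mathbb P_j(\Gamma)>0$. Put $f:=\mathbf 1_\Gamma\log(1/\mathbb P_j(\Gamma))$. By Jensen's inequality,
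$$
\mathbb E_i[f-S^E_{ij}(T)]\le\log\mathbb E_ie^{f-S^E_{ij}(T)}=\log\mathbb E_je^f\le\log2 .
$$
Wald's identity turns this into (A.1). ∎

**Lemma A.2 (Kingman's bound).** *Let $Q_n=\xi_1+\cdots+\xi_n$, with $Q_0=0$. Suppose the $\xi_t$ are independent and identically distributed, with variance $\sigma^2<\infty$ and mean at most $-\delta$, where $0<\delta\le1$. Then $\mathbb E\sup_{n\ge0}Q_n\le(\sigma^2+1)/(2\delta)$.*

*Proof.* Adding a nonnegative constant to the increments, we may assume that their mean is $-\delta$. Let $L_m:=\max_{0\le n\le m}Q_n$, which is nonnegative, square integrable, and nondecreasing in $m$. We have $L_{m+1}=(\xi_1+L_m')^+$, where $L_m':=\max_{0\le n\le m}(Q_{n+1}-Q_1)$ is distributed as $L_m$ and is independent of $\xi_1$. Hence
$$
\mathbb EL_m^2\le\mathbb EL_{m+1}^2\le\mathbb E(\xi_1+L_m')^2=\sigma^2+\delta^2-2\delta\,\mathbb EL_m+\mathbb EL_m^2 .
$$
Cancel $\mathbb EL_m^2$ and let $m\to\infty$, using monotone convergence. ∎

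## B Proof of Theorem 1

Section 5.1 showed that (iii) implies (i). Two implications remain. In each, the decision problem is fixed, and we drop it from the notation.

**Proof that (i) implies (ii).** Let $\bar n$ be the budget threshold. Fix a decision problem, and let $V^*:=\sum_i\mu_i\max_au(a,i)$. If one action is optimal throughout the support of $\mu$, then $W_c(F)=W_c(G)=V^*$ for all $c$. Assume that no such action exists.

First, $V_{\bar n}(G)<V^*$. Otherwise, there are policies $(T_m,a_m)$ within budget $\bar n$ whose expected payoffs tend to $V^*$. Fix $i$ with $\mu_i>0$. Along a subsequence, one action $a$ satisfies $\mathbb P_i(a_m=a)\ge1/|\mathcal A|$. This action is suboptimal in some state $j$ with $\mu_j>0$, so $\mathbb P_j(a_m=a)\to0$. In particular, $j\ne i$. Then (A.1) gives $\mathbb E_iT_m\to\infty$, which contradicts $\mathbb E_iT_m\le\bar n/\mu_i$.

Second, $W_c(G)\to V^*$ as $c\downarrow0$. Indeed, for any $\varepsilon\in(0,1)$, Proposition 1 with source $G$ yields a policy that reports the true state with probability $1-\varepsilon$ and each other state with probability $\varepsilon/(K-1)$. Take the action that is optimal in the reported state, let $c\downarrow0$, and then let $\varepsilon\downarrow0$.

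Thus $W_c(G)>V_{\bar n}(G)$ for small $c$, and policies within budget $\bar n$ can be omitted from the supremum that defines $W_c(G)$. Any other policy has some expected sample size $n>\bar n$ under the prior, and its net payoff is at most
$$
V_n(G)-cn\le V_n(F)-cn\le W_c(F).
$$
Hence $W_c(G)\le W_c(F)$ for small $c$. ∎

**Proof that (ii) implies (iii).** Fix $i\ne j$ and $p\in(0,1)$. Put prior probability $p$ on $i$ and $1-p$ on $j$. The actions are $i$ and $j$, and the payoff is one if the action equals the state and zero otherwise. For $c<1/2$, write $\varphi:=\log(1/c)$.

Consider the target that recommends action $j$ with probability $1-c$ in state $j$ and with probability $c$ in every other state, and that otherwise recommends action $i$. All its log-likelihood ratios are at most $\varphi$, and it distinguishes state $i$ only from state $j$. With $G$ as the source, we therefore have $B_i\le\varphi/I_{ij}(G)$ and $B_j\le\varphi/\min_{k\ne j}I_{jk}(G)$. Let
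$$
\gamma:=\frac p{I_{ij}(G)}+\frac{1-p}{\min_{k\ne j}I_{jk}(G)}.
$$
Generating this target by Proposition 1 and following the recommendation gives, for each fixed $\delta\in(0,1)$,
$$
1-W_c(G)\le c+\frac{c}{1-\delta}\Bigl(\gamma\varphi+\frac{C_G}{\delta}\Bigr).
$$
Since $\delta$ is arbitrary, $1-W_c(G)\le c\varphi(\gamma+o(1))$ as $c\downarrow0$.

By (ii), the same bound holds for $F$. A policy $(T,a)$ for $F$ whose net payoff is within $c$ of $W_c(F)$ thus satisfies
$$
p\,\mathbb P_i(a=j)+(1-p)\,\mathbb P_j(a=i)+cp\,\mathbb E_iT\le c\varphi(\gamma+o(1)). \tag{B.1}
$$
In particular, $\mathbb P_i(a=i)\to1$ and $\mathbb P_j(a=i)=O(c\varphi)$. Applying (A.1) to the event $\{a=i\}$ gives $I_{ij}(F)\,\mathbb E_iT\ge\varphi(1-o(1))$.

Substituting this into (B.1) yields $p/I_{ij}(F)\le\gamma$. Letting $p\uparrow1$, we obtain $I_{ij}(F)\ge I_{ij}(G)$. In the absence of ties, the inequality is strict. ∎

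## C Proof of Remark 1

This appendix is not needed for Theorems 1 and 2 as stated. Replace the second-moment condition by finiteness of the KL divergences, and fix $i$ and $\delta\in(0,1)$. We show that (2) and (6) hold with their last terms replaced by a finite $C(\delta)$ that depends only on $\delta$ and the sources.

By Lemma A.1(b), the negative part of each increment of $S_{ij}^E$ has an exponential tail in state $i$. Truncating the increment from above therefore gives it finite variance.

In Step 3, replace each increment $\xi$ of $S^F_{ij}/I_{ij}(F)$ by $\min\{\xi,m\}$, with $m$ large enough that the truncated mean exceeds $1-\delta/2$. This can only increase $M$, and Lemma A.2 gives $\mathbb E_iM<\infty$. This proves the modified (2).

In Step 4, split each increment $\xi$ of $S^G_{ij}/I_{ij}(F)$ into $\min\{\xi,m\}$ and $(\xi-m)^+$. Choose $m$ so that the means of the second parts, summed over $j$, total at most $\delta/2$. By Wald's identity, these parts contribute at most $\delta t_i/2$ to $B_i$. By Lemma A.2, the truncated parts contribute at most $(\rho_i+\delta/2)t_i$ plus a constant independent of the policy. This proves the modified (6).

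Under (iii), take $\delta=(1-\rho)/3$ and average the modified (6) over the prior. A policy for $G$ within budget $n$ is then reproduced within budget $n$ whenever $n\ge C(\delta)/\delta$, which gives (i). Appendix B uses only (A.1) and the bound (2) at fixed $\delta$, so the other two implications are unchanged. ∎
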